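# Detectability of community structure in thresholded multilayer networks with heterogeneous degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilayer network is often reduced to one unweighted network by summing its $L$ layers and applying a threshold. For homogeneous block models, a well-chosen threshold is known to preserve the $L^{-1/2}$ decay of the detectability limit. We prove that this fails under degree heterogeneity, for dense layers with $N$ nodes, two communities, and hidden degree parameters drawn from a fixed, continuous, compactly supported density. For $1\ll L\ll N^2/\log^2N$ we find the exact limit, which is proportional to $N^{-1/2}L^{-1/4}$, and the range of degrees in which nodes can be classified. In this regime, no monotone rule applied to every node pair improves on the best threshold, even by a constant factor. A randomized rule that oscillates in the sum restores the order $(NL)^{-1/2}$ when $L\gg\log N$. Finally, for $L\gg N^2/\log N$ the limit for the best threshold rises to order $(\log N)/N$, so adding layers can make detectable communities undetectable.

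---

Repeated measurements of the same social or biological system form a multiplex network, and a common first step in their analysis is to keep the node pairs that are linked in sufficiently many layers. The cost of this step can be measured by the detectability limit, the strength below which planted communities cannot be recovered [1,2]. Taylor, Shai, Stanley and Mucha [3] computed this limit for $L$ layers drawn from one stochastic block model (SBM). They found that it decays as $L^{-1/2}$ for the sum of the layers, and that thresholding the sum at its mean costs only a factor $\sqrt{\pi/2}$ for large $L$. Later work treated small communities [4].

However, in that model all pairs have nearly the same edge probability, so one threshold suits all of them. When degrees are heterogeneous, a threshold that suits one pair is too low for a pair of hubs and too high for a pair of peripheral nodes. The mismatch grows with $L$, because the counts concentrate. It is therefore natural to ask how much of the benefit of aggregation survives, and whether a threshold is still the right way to binarize.

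We answer these questions for the degree-corrected SBM [5]. Thresholding has been studied numerically for its effect on communities [6], and analytically for data with node effects but no communities [7]. The closest rigorous work is that of Guionnet *et al.* [8] (see also [9]). They treat dense models whose Fisher information varies between pairs and relate detectability to the operator norm of this profile. Our Eq. (3) is what that criterion suggests. Their recovery theorems require a profile that is known, positive semidefinite and fixed as $N\to\infty$, whereas thresholding produces one that is hidden, indefinite and concentrated on a shrinking band. Isolated eigenvalues of spiked band matrices are studied in [10,11], and exact recovery on a one-dimensional geometry with observed positions in [12]. Here the geometry must be inferred, and it lies in a background much stronger than the communities.

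We first specify the model. Node $i\in\{1,\dots,N\}$ has a uniform label $x_i\in\{\pm1\}$ and a degree parameter $u_i$, all independent. The $u_i$ have a fixed continuous density $g$ with compact support in $(-\infty,0)$. Given these variables, each layer ${\bf A}^{(l)}$ contains each edge $(i,j)$ independently with probability
$$p_{ij}=\exp(u_i+u_j+\delta x_ix_j).\tag{1}$$
Expected degrees are thus asymptotically proportional to $e^{u_i}$. In the notation of [3], $\Delta/\rho=2\tanh\delta$. Throughout, $N\to\infty$, $\delta\to0$ and $L\to\infty$, where $L$ may grow arbitrarily slowly unless we say otherwise.

An *aggregation rule* is a function $f:\{0,1\}^L\to[0,1]$. It produces an unweighted network $\hat{\bf A}$ by including each edge independently with probability $f(A^{(1)}_{ij},\dots,A^{(L)}_{ij})$. The rule is *monotone* if it is nondecreasing in every argument. Examples are AND, OR, weighted votes and the threshold rule $\hat A_{ij}={\bf 1}\{\sum_lA^{(l)}_{ij}\ge\tilde L\}$.

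To resolve detectability by degree, we define the overlap of an estimate $\hat x\in\{\pm1\}^N$ on a set $I\subset\mathbb R$ by
$$Q_I=\frac1N\Big|\sum_{i:\,u_i\in I}\hat x_ix_i\Big|.$$
The communities are *detectable on $I$* if some estimator has $Q_I\ge c>0$ with probability tending to one. The estimator sees $\hat{\bf A}$ and knows $g$, $L$, $\delta$ and the rule, but not the $u_i$. They are *undetectable on $I$* if $\mathbb EQ_I\to0$ for every estimator, even one that is given the $u_i$. We omit $I$ when $I=\mathbb R$.

We begin with the threshold $\tilde L=\lceil\tau L\rceil$. A heuristic count indicates what to expect. The entry $\hat A_{ij}$ is almost deterministic unless $p_{ij}$ is within $O(L^{-1/2})$ of $\tau$. A fraction of order $L^{-1/2}$ of the pairs meet this condition, and each carries information of order $L\delta^2$. The information per node is therefore of order $N\delta^2\sqrt L$. To state the exact result, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
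$$J=\frac{\varphi^2}{\Phi(1-\Phi)},\qquad c_0=\int_{\mathbb R}J\approx1.806,\qquad h(\tau)=\sqrt{\frac{\tau}{1-\tau}}.$$
All proofs are in the Supplemental Material.

**Theorem 1.** *Fix $\tau\in(0,1)$, threshold at $\lceil\tau L\rceil$, and suppose that $c_0h(\tau)N\delta^2\sqrt L\to\Lambda\in(0,\infty)$. Define*
$$\kappa(u)=\Lambda\sqrt{g(u)\,g(\log\tau-u)}.\tag{2}$$
*(a) The communities are undetectable on $\{\kappa<1\}$.*

*(b) If $L=o(N^2/\log^2N)$, they are detectable on every open interval that meets $\{\kappa>1\}$.*

For $L=o(N^2/\log^2N)$, the detectability limit $\delta^*$ therefore solves
$$c_0\,h(\tau)\,N(\delta^*)^2\sqrt L\;\max_u\sqrt{g(u)\,g(\log\tau-u)}=1,\tag{3}$$
provided the maximum is positive. It decays as $L^{-1/4}$, however narrow the fixed density $g$ is. The transition also takes place one degree at a time. A node at $u$ is classified through its partners near $\log\tau-u$, and both groups must be populous enough. Since $g$ vanishes at the ends of its support, the largest hubs are unclassifiable for every finite $\Lambda$, as are the most peripheral nodes.

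One might hope to do better by smoothing the threshold, so that it covers a wider range of probabilities. No monotone rule achieves this.

**Theorem 2.** *Let $\Gamma=\max_ug(u)h(e^{2u})$ and*
$$\delta_{\rm mon}=(c_0\Gamma N)^{-1/2}L^{-1/4}.\tag{4}$$
*If $\limsup\delta/\delta_{\rm mon}<1$, the communities are undetectable for every sequence of monotone rules.*

If $u^*$ attains the maximum $\Gamma$, then Eq. (3) with $\tau=e^{2u^*}$ gives $\delta^*=\delta_{\rm mon}$. Thresholding is thus optimal among monotone rules, including the constant, for $L=o(N^2/\log^2N)$. The best threshold is set by a weighted mode of $g$, rather than by the mean edge probability as in the homogeneous case.

The loss is caused by monotonicity, since one bit per pair can retain the order $L^{-1/2}$. Fix $p_0>0$ such that all $p_{ij}\ge2p_0$, and let $C_0=e^{1/(2p_0)}$. For a pair that is linked in $Y$ layers, define
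$$f=\frac12+\frac{\operatorname{Re}\chi(Y)}{2C_0},\qquad \chi(Y)={\bf 1}\{Y\ge p_0L\}\prod_{j=Y+1}^L\Big(1-\frac{\mathrm i\sqrt L}{j}\Big).\tag{5}$$
This rule oscillates in $Y$ with a period of order $\sqrt L$. Periodic quantizers are an established idea in signal processing [13]. The form (5) is chosen so that the expected aggregate network has rank at most five, up to negligible terms.

**Theorem 3.** *(a) Suppose that $L/\log N\to\infty$, and use rule (5). For every $\varepsilon>0$ there is $\lambda_0$ such that, if $\delta\sqrt{NL}\to\lambda\in[\lambda_0,\infty)$, an estimator built from three eigenvectors of $\hat{\bf A}-\frac12{\bf 11}^T$ has overlap at least $1-\varepsilon$ with probability tending to one.*

*(b) There is $\lambda_1>0$ such that, if $\delta\sqrt{NL}\le\lambda_1$, the communities are undetectable even from the full list of layers.*

Part (b) is a routine bound, included to show that the order in (a) is optimal.

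We conclude with the upper restriction on $L$ in Theorem 1. For very large $L$, the band of informative pairs becomes so thin that it breaks into pieces, whose labels cannot be compared.

**Theorem 4.** *Suppose that $L\log N/N^2\to\infty$.*

*(a) If $\delta=o((\log N)/N)$, the communities are undetectable for every sequence of thresholds $\tilde L\in\{1,\dots,L\}$.*

*(b) Fix $\tau$ such that $g(u)g(\log\tau-u)$ is not identically zero. If $\delta=C(\log N)/N$ with a sufficiently large constant $C$, the communities are detectable for $\tilde L=\lceil\tau L\rceil$.*

For example, take $\delta=(\log N)^{3/4}/N$. By Theorem 1, the communities are detectable after thresholding a large constant multiple of $N^2/\log^3N$ layers. By Theorem 4, they are undetectable after thresholding $N^2$ or more layers, whatever the threshold. Noise in the counts is what widens the band, and additional layers remove it.

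In this Letter, we found the exact detectability limit of thresholded degree-corrected multiplex networks for $1\ll L\ll N^2/\log^2N$. In this range, halving the limit requires sixteen times as many layers, compared with four times as many in the homogeneous model. To avoid this cost, an entrywise binarization must either be nonmonotone or vary between pairs.

We have not determined the limit for $L$ between $N^2/\log^2N$ and $N^2/\log N$, or the best constants in Theorems 3 and 4. Sparse layers and models with more than two communities also remain to be treated.

## References

[1] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. Lett. **107**, 065701 (2011).

[2] R. R. Nadakuditi and M. E. J. Newman, Phys. Rev. Lett. **108**, 188701 (2012).

[3] D. Taylor, S. Shai, N. Stanley and P. J. Mucha, Phys. Rev. Lett. **116**, 228301 (2016); arXiv:1511.05271.

[4] D. Taylor, R. S. Caceres and P. J. Mucha, arXiv:1609.04376.

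[5] B. Karrer and M. E. J. Newman, Phys. Rev. E **83**, 016107 (2011).

[6] X. Yan, L. G. S. Jeub, A. Flammini, F. Radicchi and S. Fortunato, arXiv:1806.07479.

[7] G. T. Cantwell *et al.*, arXiv:1902.08278.

[8] A. Guionnet, J. Ko, F. Krzakala and L. Zdeborová, arXiv:2208.05918.

[9] P. Mergny, J. Ko and F. Krzakala, *Spectral phase transition and optimal PCA in block-structured spiked models*, ICML (2024).

[10] B. Au, *BBP phenomena for deformed random band matrices*, arXiv:2304.13047.

[11] A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel, arXiv:2406.11453.

[12] K. Avrachenkov, B. R. Vinay Kumar and L. Leskelä, arXiv:2403.02802.

[13] P. T. Boufounos, IEEE Trans. Inf. Theory **58**, 1861 (2012).

[14] Y. Polyanskiy and Y. Wu, arXiv:1806.04195.

[15] E. Abbe and E. Boix, arXiv:1806.03227.

[16] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014), Ch. 5.

[17] F. Benaych-Georges and R. R. Nadakuditi, J. Multivariate Anal. **111**, 120 (2012).

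[18] R. Latała, R. van Handel and P. Youssef, Invent. Math. **214**, 1031 (2018), Sec. 4.

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013).

[20] S. Galhotra, A. Mazumdar, S. Pal and B. Saha, arXiv:2206.11303.

---

# Supplemental Material

Constants $c,C>0$ do not depend on $N$ and may change between lines. Matrix norms are operator norms unless marked $F$ for Frobenius. We fix a compact interval $\mathcal T\subset(-\infty,0)$ that contains all possible values of $\log p_{ij}$ for large $N$.

## Undetectability from information percolation

Here we prove Theorems 1(a), 2 and 3(b). We use the following result of Polyanskiy and Wu [14, Theorem 2 and Appendix A]; see also [15].

Let the $x_i$ be independent uniform signs. Suppose that each pair is observed independently, with law $P^\pm_{ij}$ when $x_ix_j=\pm1$. Declare the pairs open independently with probabilities
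$$\eta_{ij}=\sup_{0<a<1}a(1-a)\sum_y\frac{(P_{ij}^+(y)-P_{ij}^-(y))^2}{aP_{ij}^+(y)+(1-a)P_{ij}^-(y)}.$$
Then the mutual information of $x_i$ and $x_j$, conditional on all observations, is at most $\mathbb P(i\leftrightarrow j)\log2$, where $\leftrightarrow$ denotes connection by an open path.

By Cauchy–Schwarz, $P^+/(1-a)+P^-/a\ge(\sqrt{P^+}+\sqrt{P^-})^2$, so
$$\eta_{ij}\le\sum_y\Big(\sqrt{P_{ij}^+(y)}-\sqrt{P_{ij}^-(y)}\Big)^2.\tag{S1}$$

We apply this result conditionally on all the $u_i$. Let $m_{ij}$ be the posterior mean of $x_ix_j$. Each single label is uniform under the posterior, so the conditional mutual information is at least $\mathbb Em_{ij}^2/2$. Expanding $Q_I^2$ gives, for every estimator,
$$\mathbb EQ_I^2\le\frac1N+\mathbb E\big[{\bf 1}\{u_1\in I\}|m_{12}|\big]\le\frac1N+\sqrt{2\,\mathbb P(u_1\in I,\ 1\leftrightarrow2)}.\tag{S2}$$
In particular, a bounded expected cluster size implies undetectability.

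If all layers are observed, the right side of (S1) is at most $CL\delta^2$, since it is subadditive over independent observations. The expected cluster size is bounded when $CNL\delta^2\le1/2$. This proves Theorem 3(b).

Now let $f$ be a nonconstant monotone rule; constant rules give no information. Let $\hat p(v)$ be the mean of $f$ when the layers have edge probability $e^v$. Define the Fisher information $\mathcal I=(\hat p')^2/[\hat p(1-\hat p)]$ on $\mathcal T$, and set $\mathcal I=0$ elsewhere.

Write $\hat p=\sin^2\alpha$, so that $(\alpha')^2=\mathcal I/4$. For $v=u_i+u_j$, the right side of (S1) is at most $[\alpha(v+\delta)-\alpha(v-\delta)]^2$. Hence, by Cauchy–Schwarz,
$$\eta_{ij}\le\eta(u_i+u_j),\qquad\eta(v)=\frac\delta2\int_{v-\delta}^{v+\delta}\mathcal I.\tag{S3}$$

We bound $\mathcal I$ by the standard level-one argument [16]. If $Z$ is the standardized number of layers containing the edge, then
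$$\hat p'(v)=\sqrt L\,h(e^v)\,\mathbb E[fZ].$$
Cauchy–Schwarz gives $\mathbb E[fZ]\le\sqrt{\hat p(1-\hat p)}$. Also, $fZ\le af+(Z-a)_+$ for every real $a$. Taking $a=\Phi^{-1}(1-\hat p)$ gives $\mathbb E[fZ]\le\varphi(\Phi^{-1}(\hat p))+\epsilon_L$. Here $\epsilon_L\to0$ bounds the Wasserstein-1 distance from $Z$ to a standard normal, uniformly on $\mathcal T$. Since $\hat p'\ge0$, we obtain
$$\mathcal I\le\sqrt L\,h(e^v)\,\zeta_L(\hat p)\,\hat p',\qquad\zeta_L(q)=\frac{\min\{\varphi(\Phi^{-1}(q))+\epsilon_L,\ \sqrt{q(1-q)}\}}{q(1-q)}.\tag{S4}$$
Dominated convergence gives $\int_0^1\zeta_L\to c_0$. Because $\hat p$ is monotone, we may substitute $q=\hat p(v)$ to get
$$\int\frac{\eta(v)}{h(e^v)}\,dv\le(1+o(1))\,c_0\delta^2\sqrt L.\tag{S5}$$

The function $\log h(e^v)$ is convex, so $h(e^{u+u'})\le\sqrt{h(e^{2u})h(e^{2u'})}$. Apply this to every edge of a self-avoiding path. Each interior vertex then carries a factor $g(u)h(e^{2u})\le\Gamma$. Integrating out the vertices one at a time and using (S5), we find that the expected number of open paths of length $k$ from node 1 is at most
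$$C\big[(1+o(1))\,c_0\Gamma N\delta^2\sqrt L\,\big]^k,$$
uniformly in $k$. Under the hypothesis of Theorem 2, the sum over $k$ is bounded. This proves Theorem 2.

For the threshold $\lceil\tau L\rceil$, put $t=\log\tau$. Then $\hat p(v)\to0$ for $v<t$ and $\hat p(v)\to1$ for $v>t$. By (S4), the measure $N\eta(v)\,dv$ has mass $o(1)$ outside any fixed neighborhood of $t$. By (S5), its total mass is at most $\Lambda+o(1)$.

Condition on $u_1=u$ and fix $k$. As $g$ is bounded and continuous, the expected number of open paths of length $2k$ from node 1 is at most
$$[\Lambda^2g(t-u)g(u)]^k+o(1)=\kappa(u)^{2k}+o(1).$$
The expected number of shorter paths is bounded, so by symmetry one of them ends at node 2 with probability $O(1/N)$. Thus $\limsup\mathbb P(1\leftrightarrow2\mid u_1=u)\le\kappa(u)^{2k}$ for every $k$. Dominated convergence and (S2) prove Theorem 1(a).

## Isolated singular value for a nearly regular variance profile

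The proof of Theorem 1(b) needs a version of the rectangular phase transition of [17] that allows a variance profile and tolerates projections.

**Lemma.** *Let $r_1,r_2,\beta>0$ satisfy $\beta^2\sqrt{r_1r_2}>1$. There are $\varepsilon,c>0$, depending only on these three numbers, such that the following holds as $w\to\infty$. Assume that:*

- *$H$ is an $n_1\times n_2$ matrix, with $n_1,n_2=\Theta(w)$, whose entries are independent, centered and uniformly $O(w^{-1/2})$;*
- *the variances $S_{ij}$ of its entries have row sums at most $r_1$, column sums at most $r_2$, and total at least $(1-\varepsilon)\max(n_1r_1,n_2r_2)$;*
- *$\Sigma_{ij}=\beta S_{ij}x_ix'_j$ for deterministic sign vectors $x,x'$;*
- *$\Pi,\Pi'$ are deterministic orthogonal projections of corank $o(w)$, with $\|x-\Pi x\|+\|x'-\Pi'x'\|=o(\sqrt w)$.*

*Then $\|\Pi(H+\Sigma)\Pi'\|\ge\|H\|+c$ with probability $1-e^{-\Omega(w)}$.*

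*Proof.* Put $\mu_0=\sqrt{r_1}+\sqrt{r_2}$. For independent centered entries and integers $p\ge1$, Ref. [18] gives
$$\big(\mathbb E\operatorname{Tr}(HH^T)^p\big)^{\frac1{2p}}\le\Big[\sum_i\Big(\sum_jS_{ij}\Big)^p\Big]^{\frac1{2p}}+\Big[\sum_j\Big(\sum_iS_{ij}\Big)^p\Big]^{\frac1{2p}}+C\sqrt p\,\Big[\sum_{ij}\|H_{ij}\|_\infty^{2p}\Big]^{\frac1{2p}}.$$
Taking $p=\lceil\log^2w\rceil$ shows that all fixed moments of $\|H\|$ are bounded, and that $\|H\|\le\mu_0+o(1)$ with probability tending to one.

Let $\mathbf H$ and $\boldsymbol\Sigma$ be the symmetric matrices with off-diagonal blocks $H$ and $\Sigma$ and zero diagonal blocks. Put $\boldsymbol\Pi=\Pi\oplus\Pi'$, $e_1=(x,0)/\sqrt{n_1}$ and $e_2=(0,x')/\sqrt{n_2}$. We first compute the mean and covariance of $\mathbf H^ke_a$ for fixed $k$.

A walk contributes to $\mathbb E\mathbf H^k$ only if it uses each of its edges at least twice. If its endpoints differ, some edge is used at least three times, so it has at most $(k-3)/2$ vertices besides the endpoints. The off-diagonal entries of $\mathbb E\mathbf H^k$ are therefore $O(w^{-3/2})$, and they form a matrix of norm $o(1)$.

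The $i$th diagonal entry is $\sum_Tt_i(T)+O(1/w)$. Here $T$ runs over rooted plane trees with $k/2$ edges, and
$$t_i(T)=\prod_{T'}\sum_jS_{ij}\,t_j(T'),$$
where $T'$ runs over the subtrees rooted at the children of the root, and $S$ is extended symmetrically. For $i$ on side $a$, we have $t_i(T)\le\bar t_a(T)$, the value obtained by replacing every row sum by $r_1$ and every column sum by $r_2$.

The average of $1-t_i(T)/\bar t_a(T)$ over side $a$ is $O_T(\varepsilon)$, by induction on $T$. Indeed, a subtree whose average relative deficit is $d$ gives a factor whose average relative deficit is at most $\varepsilon+d/(1-\varepsilon)$, and deficits are subadditive under products. With $M_{a,k}=\sum_T\bar t_a(T)$, we conclude that
$$\|\mathbb E\mathbf H^ke_a-M_{a,k}e_a\|\le C_k\sqrt\varepsilon+o(1),\tag{S6}$$
where $C_k$ depends only on $k,r_1,r_2$.

Next, let $y$ be a unit vector, resample the entry $(i,j)$, and expand the change in $y^T\mathbf H^ke_a$. Terms linear in the increment have the form $O(w^{-1/2})(\mathbf H^by)_i(\mathbf H^{b'}e_a)_j$, possibly with $i$ and $j$ exchanged. Each remaining term is at most
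$$O(w^{-1})(1+\|H\|)^k\big(|(\mathbf H^by)_i|+|(\mathbf H^by)_j|\big)$$
for some $b<k$. In both cases the squares sum over $(i,j)$ to $O(w^{-1})(1+\|H\|)^{4k}$. The Efron–Stein inequality [19] gives
$$\|\operatorname{Cov}(\mathbf H^ke_a)\|=O(1/w).\tag{S7}$$

The series $G_a(\mu)=\sum_kM_{a,k}\mu^{-k-1}$ are the Marchenko–Pastur generating functions. They converge for $\mu>\mu_0$ and satisfy $G_1=1/(\mu-r_1G_2)$ and $G_2=1/(\mu-r_2G_1)$. Their product $q$ satisfies $\mu^2=(1+r_1q)(1+r_2q)/q$, and it increases from $0$ to $(r_1r_2)^{-1/2}$ as $\mu$ decreases from $\infty$ to $\mu_0$.

Put $\theta=\beta\sqrt{r_1r_2}$. By hypothesis there is $\mu>\mu_0$ with $\theta^2G_1G_2=1$. Choose a unit vector $e=a_1e_1+a_2e_2$ with $a_1=\theta G_2a_2$ and $a_2=\theta G_1a_1$, and define
$$v=\sum_{k<k_*}\mu^{-k-1}\mathbf H^ke.$$
We write $\approx$ for an error whose norm, with probability tending to one, can be made as small as desired by taking $k_*$ large and then $\varepsilon$ small. These choices depend only on $r_1,r_2,\beta$.

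Telescoping gives $(\mu-\mathbf H)v\approx e$, so $\|v\|\ge1/(3\mu)$. By (S6), $\mathbb Ev\approx G_1a_1e_1+G_2a_2e_2$. The assumptions on $S$ give
$$\|\boldsymbol\Sigma\|\le\theta,\qquad\|\boldsymbol\Sigma\|_F=O(1),\qquad\boldsymbol\Sigma e_1\approx\theta e_2,\qquad\boldsymbol\Sigma e_2\approx\theta e_1.$$
By (S7), $\mathbb E\|B(v-\mathbb Ev)\|^2=O(\|B\|_F^2/w)$ for every deterministic $B$. Taking $B=\boldsymbol\Sigma$ and $B=\mathbf I-\boldsymbol\Pi$ yields $\boldsymbol\Sigma v\approx e$ and $\boldsymbol\Pi v\approx v$. Therefore
$$\boldsymbol\Pi(\mathbf H+\boldsymbol\Sigma)\boldsymbol\Pi v\approx\mu v,$$
and $\|\Pi(H+\Sigma)\Pi'\|\ge(\mu+\mu_0)/2$ with probability tending to one.

Both this norm and $\|H\|$ are convex, 1-Lipschitz functions of independent entries of size $O(w^{-1/2})$. By Talagrand's inequality [19], each deviates from its median by a fixed amount with probability $e^{-\Omega(w)}$. The lemma follows with $c=(\mu-\mu_0)/4$. ∎

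## Detection in the thresholded network

We now prove Theorem 1(b). The algorithm locates nodes by their degrees, computes singular vectors in short windows along the informative band, and aligns the signs of neighboring windows.

Put
$$t=\log\tau,\qquad\sigma=\frac1{h(\tau)\sqrt L},\qquad w=N\sigma,\qquad\beta=\sqrt{\Lambda/c_0},\qquad z_{ij}=\frac{u_i+u_j-t}{\sigma}.$$
Then $w/\log N\to\infty$ and $\vartheta:=\delta/\sigma=(\beta+o(1))/\sqrt w$. For every fixed tolerance in an $o(\cdot)$ term, the estimates below fail with probability $e^{-\Omega(w)}$. They therefore hold simultaneously for polynomially many nodes, intervals and windows, and we use this without further comment.

**Effective probabilities.** Let $k=\lceil\tau L\rceil$, $p=\min(1,\tau e^{\sigma z})$ and $F(z)=\mathbb P({\rm Bin}(L,p)\ge k)$. The edge $(i,j)$ is present in $\hat{\bf A}$ with probability $F(z_{ij}+\vartheta x_ix_j)$. For $p<1$,
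$$F'(z)=\sigma k\binom Lkp^k(1-p)^{L-k},\qquad(\log F')'(z)=\sigma\,\frac{k-Lp}{1-p}.$$
The second expression is decreasing and tends to $-z$ locally uniformly. Stirling's formula gives $F'(0)\to\varphi(0)$. It follows that
$$F'(z)\le Ce^{-|z|},\qquad(F,F',F'')\to(\Phi,\varphi,\varphi')\ \text{locally uniformly}.\tag{S8}$$

**Choice of constants.** In the given open interval $I$, choose $s_0\ne t/2$ with $\kappa(s_0)>1$. Set $r_1=c_0g(s_0)$ and $r_2=c_0g(t-s_0)$. Then $\beta^2\sqrt{r_1r_2}=\kappa(s_0)>1$, and the Lemma supplies $\varepsilon$. Choose $\gamma>0$ small and $K$ large so that
$$(1-\gamma)^2\,\frac1{c_0K}\int_0^K\!\!\int_0^KJ(z-z')\,dz\,dz'>1-\varepsilon.\tag{S9}$$
Let $I_1\subset I$ be a compact interval centered at $s_0$ and not containing $t/2$. We take it so short that $g(s)/g(s_0)$ and $g(t-s)/g(t-s_0)$ lie in $[1-\gamma,1+\gamma]$ on $I_1$. Let $I_0$ be its middle half.

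**Locating the nodes.** Call the first $\lfloor\gamma N\rfloor$ nodes *anchors* and the others *ordinary*. By Bernstein's inequality, an interval of length $\ell=O(\sigma)$ located at $u$ contains the parameters of
$$\gamma Ng(u)\ell+o(w)\ \text{anchors and }(1-\gamma)Ng(u)\ell+o(w)\ \text{ordinary nodes},\tag{S10}$$
uniformly over such intervals. Let $n(s)$ be the number of anchors with parameter greater than $s$, and put $\bar n(s)=\gamma N\int_s^\infty g$. Then $n=\bar n+o(N)$ uniformly.

Let $d_i$ be the number of anchors adjacent to $i$ in $\hat{\bf A}$. Define
$$D_\pm(u)=\sum_{j\text{ anchor}}F\Big(\frac{u+u_j-t}{\sigma}\pm\vartheta x_j\Big),\qquad\xi_i=d_i-D_{x_i}(u_i).$$
Given all parameters and labels, $\xi_i$ has mean zero for ordinary nodes and mean $O(1)$ for anchors. Use (S8) and (S10) to replace sums by integrals, and note that $\int(\Phi(z)-{\bf 1}\{z>0\})\,dz=0$. This gives, uniformly,
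$$D_\pm(u)=n(t-u)+o(w),\qquad D_\pm'(u)=\gamma Ng(t-u)+o(N),\qquad D_+-D_-=O(\sqrt w).\tag{S11}$$
The conditional variance of $\xi_i$ is likewise $O(w)$.

Bernstein's inequality gives $\mathbb P(|\xi_i|>y)\le Ce^{-cy^2/w}$ for $y\le w$, so all $\xi_i$ are $o(w)$. For ordinary nodes, the variables $\xi_i^2{\bf 1}\{|\xi_i|\le w\}/w$ are conditionally independent and have a bounded exponential moment. Hence
$$\sum\xi_i^2=O(w^2),\tag{S12}$$
where the sum is over the ordinary nodes in any parameter interval of length $O(\sigma)$.

Let $m=\lfloor w^{2/3}\rfloor$, and round the degrees of ordinary nodes to $\bar d_i=m\lfloor d_i/m\rfloor$. A *cell* is the set of ordinary nodes with a given value of $\bar d_i$. Let $R_i$ be the number of anchors $j$ with $d_j>\bar d_i$. Then
$$\bar d_i=n(t-u_i)+o(w),\qquad R_i=n(u_i)+o(w)\ \text{ if }u_i\in I_1.\tag{S13}$$
For the second relation, note that near $I_1$ the function $n(t-u)$ increases by order $w$ over any fixed multiple of $\sigma$. Thus only anchors within $o(\sigma)$ of $u_i$ can be ranked on the wrong side of $i$.

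We assign estimated and true positions as follows.

- If $\bar d_i\in\bar n(I_0)$, call $i$ a *left* node, with $\hat s_i=\bar n^{-1}(\bar d_i)$ and $s_i=t-u_i$.
- If $R_i\in\bar n(I_0)$, call $i$ a *right* node, with $\hat s_i=\bar n^{-1}(R_i)$ and $s_i=u_i$.

By (S13) and monotonicity, $s_i=\hat s_i+o(1)\in I_1$. No node is of both kinds, since $I_1$ and $t-I_1$ are disjoint. In both cases $\bar n(\hat s_i)=n(s_i)+o(w)$. Subtracting two such relations and using (S10), we find that $\hat s_j-\hat s_i=s_j-s_i+o(\sigma)$ whenever $\hat s_j-\hat s_i=O(\sigma)$. In particular, for such a pair with $i$ left and $j$ right,
$$\hat z_{ij}:=(\hat s_j-\hat s_i)/\sigma=z_{ij}+o(1).\tag{S14}$$

Cut $I_0$ into consecutive intervals of length $K\sigma$, discarding the remainder. The *windows* $U_l$ and $V_l$ consist of the left and right nodes, respectively, whose estimated positions lie in the $l$th interval. By (S10) and (S13), they are the ordinary nodes for which $t-u_i$, respectively $u_i$, lies in one common interval of length $K\sigma$, up to errors $o(\sigma)$ at its ends. Each window has $\Theta(w)$ nodes and is a union of $O(w/m)=o(w)$ cells.

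For a window $W$, let $\Pi_W$ be the projection that subtracts the mean on each cell. We need two facts: cells are narrow, and their labels are balanced.

For a cell with value $\bar d$, let $u^\circ$ solve $D_+(u^\circ)=\bar d$, and put $a_i=(u_i-u^\circ)/\sigma$ for its nodes. By (S11), $|a_i|\le C(m+|\xi_i|)/w=o(1)$. Then (S12) gives
$$\sum_{i\in W}a_i^2=O(m^2/w+1)=O(w^{1/3}).\tag{S15}$$

To prove balance, condition only on the anchors' parameters, labels and mutual edges, assuming that the anchors satisfy (S10). The triples $(u_i,x_i,d_i)$ of ordinary nodes are then independent and identically distributed. Consider a value $\bar d$ for which $u^\circ$ is within $o(1)$ of $I_0\cup(t-I_0)$. By (S11), for either sign, the event $D_\pm(u_i)\in[\bar d,\bar d+m)$ has probability
$$(1+o(1))\,\frac{m\,g(u^\circ)}{\gamma Ng(t-u^\circ)}.$$
If $D_\pm(u_i)$ is at distance $y$ from an endpoint of this interval, Chebyshev's inequality shows that $\xi_i$ carries it across with probability at most $\min(1,Cw/y^2)$. The integral of this bound over $u_i$ is $O(\sqrt w/N)=o(m/N)$. The probabilities of $\bar d_i=\bar d$ given $x_i=1$ and given $x_i=-1$ therefore have ratio $1+o(1)$.

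Now condition also on all the $\bar d_i$, which determines the cells and windows. The labels in these cells are independent with means $o(1)$. Since $\mathbf I-\Pi_W$ has rank $o(w)$, we get $\mathbb E\|(\mathbf I-\Pi_W)x_W\|^2=o(w)$. Talagrand's inequality then gives
$$\|x_W-\Pi_Wx_W\|=o(\sqrt w).\tag{S16}$$

**Removing the background.** From now on, condition on all parameters and labels and on all entries of $\hat{\bf A}$ that involve an anchor, and assume (S10)–(S16). The remaining entries are independent. For $U=U_l$ and $V=V_{l'}$ with $|l-l'|\le1$, and a continuous function $\psi$, define
$$\mathbf M=w^{-1/2}\,\Pi_U\big[\psi(\hat z_{ij})\hat A_{ij}\big]_{i\in U,\,j\in V}\,\Pi_V.$$
Here $|z_{ij}|\le2K+o(1)$, so (S8) gives
$$\mathbb E\hat A_{ij}=F(z_{ij})+\beta w^{-1/2}\big(\varphi(z_{ij})+o(1)\big)x_ix_j.$$

On a pair of cells, $\hat z_{ij}$ is constant and $z_{ij}=z^\circ+a_i+a_j$ for a constant $z^\circ$. Hence
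$$F(z_{ij})=F(z^\circ+a_i)+F(z^\circ+a_j)-F(z^\circ)+O(|a_ia_j|).$$
The two projections annihilate the first three terms. By (S15), the last term has Frobenius norm $O(w^{1/3})=o(\sqrt w)$. A matrix of this size with entries $o(1/w)$ has norm $o(1)$. Up to an error of norm $o(1)$, we therefore have
$$\mathbf M=\Pi_U(H+\Sigma)\Pi_V,\qquad H_{ij}=\frac{\psi(\hat z_{ij})}{\sqrt w}(\hat A_{ij}-\mathbb E\hat A_{ij}),\qquad\Sigma_{ij}=\frac\beta w(\psi\varphi)(\hat z_{ij})\,x_ix_j.\tag{S17}$$

**Estimates within a window.** Take $l'=l$ and $\psi=\varphi/[\Phi(1-\Phi)]$. The variances of $H$ are then $S_{ij}=(J(z_{ij})+o(1))/w$, and $\Sigma_{ij}=\beta S_{ij}x_ix_j+o(1/w)$.

For a window at position $s$, (S10) shows that the row sums of $S$ are at most $(1-\gamma)c_0g(s)+o(1)\le r_1$. Similarly, the column sums are at most $r_2$. Moreover,
$$|U_l|\sim(1-\gamma)g(t-s)Kw,\qquad|V_l|\sim(1-\gamma)g(s)Kw,$$
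$$\sum_{ij}S_{ij}\sim(1-\gamma)^2g(s)g(t-s)\,w\int_0^K\!\!\int_0^KJ(z-z')\,dz\,dz'.$$
Together with (S9) and (S16), this verifies the hypotheses of the Lemma. The leading unit singular vectors $y,y'$ of $\mathbf M$ therefore satisfy
$$\frac\beta w\sum_{j\in V_l}y_j'x_j\sum_{i\in U_l}J(\hat z_{ij})y_ix_i\ \ge\ \|\mathbf M\|-\|H\|-o(1)\ \ge\ c.\tag{S18}$$

Attach to $U_l$ the list of vectors $\pm(J(\hat z_{ij})y_i)_{i\in U_l}$, for $j\in V_l$. Attach the analogous list, built from $y'$, to $V_l$. Each list has $O(w)$ vectors of bounded norm. They have mean zero on every cell, because $y,y'$ do and $\hat z_{ij}$ is constant on pairs of cells.

For a vector $v$ on a window $W$, put $\alpha(v)=\langle v,x_W\rangle/\sqrt w$. Every listed vector has $|\alpha|\le C_1$. Since $\|y\|_1,\|y'\|_1=O(\sqrt w)$, (S18) shows that every list contains a vector with $\alpha\ge c_1>0$.

**Aligning the windows.** Let $W_l=U_l$ for odd $l$ and $W_l=V_l$ for even $l$. For the pair $W_l,W_{l+1}$, form $\mathbf M$ with $\psi=1/\varphi$, and let $B_l(v,v')$ be its bilinear form. Now $\Sigma_{ij}=\beta x_ix_j/w$.

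The entries between these two windows were not used to build any list, so $H$ is independent of the lists. By Hoeffding's inequality, its bilinear form on two listed vectors exceeds a fixed tolerance with probability $e^{-\Omega(w)}$. Thus (S17) gives
$$B_l(v,v')=\beta\,\alpha(v)\alpha(v')+o(1)\tag{S19}$$
for all $l$ and all listed $v,v'$.

Let $v_l$ be the first member of a listed pair that maximizes $B_l$, and discard the last window. By (S19), $|\alpha(v_l)|\ge c_2:=c_1^2/(2C_1)$. Proceeding in order of $l$, change the sign of $v_{l+1}$ whenever $B_l(v_l,v_{l+1})<0$. By (S19) again, all $\alpha(v_l)$ then have the same sign, which we may take to be positive.

Finally, fix a small $b>0$. For even $l$ and $i\in V_l$, let $\hat x_i$ be a random sign whose mean is $b\sqrt w\,v_{l,i}$ clipped to $[-1,1]$. Use fair coins for all other nodes. Clipping changes a number by at most its square, so each of these windows contributes at least
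$$bc_2w-b^2w\|v_l\|^2\ge bc_2w/2$$
to the mean of $\sum_i\hat x_ix_i$. There are $\Theta(1/\sigma)$ such windows, and all their nodes have $u_i\in I$. The rounding fluctuations are $O(\sqrt N)$. Hence $Q_I\ge c$ with probability tending to one, which proves Theorem 1(b).

## Eigenvectors for the oscillating rule

Here we prove Theorem 3(a). Put $\omega=\sqrt L$ and $k_0=\lceil p_0L\rceil$. Rule (5) takes values in $[0,1]$, because
$$|\chi|\le\exp\Big(\frac L2\sum_{j>k_0}j^{-2}\Big)\le C_0.$$

Let $X(p)=\mathbb E\chi(Y)$ for $Y\sim{\rm Bin}(L,p)$. Differentiating the binomial law gives $pX'(p)=\mathbb E[Y(\chi(Y)-\chi(Y-1))]$. By construction, $Y(\chi(Y)-\chi(Y-1))=\mathrm i\omega\chi(Y)$ unless $Y=k_0$. This exception has probability at most $e^{-cL}$ for $p\in[2p_0,1]$, so on that interval $pX'=\mathrm i\omega X+O(Le^{-cL})$. Since $X(1)=1$,
$$X(p)=p^{\mathrm i\omega}+O(Le^{-cL}).$$

Put $\theta_i=\omega u_i$. As $L/\log N\to\infty$, the mean of $\hat A_{ij}$ given the parameters and labels is
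$$\frac12+\frac1{2C_0}\big[\cos(\omega\delta)\cos(\theta_i+\theta_j)-\sin(\omega\delta)\,x_ix_j\sin(\theta_i+\theta_j)\big]+o(N^{-2}).$$
With $\circ$ denoting the entrywise product, define
$$e_1=\sqrt{\tfrac2N}\,(\cos\theta_i)_i,\quad e_2=\sqrt{\tfrac2N}\,(\sin\theta_i)_i,\quad e_3=x\circ\frac{e_1-e_2}{\sqrt2},\quad e_4=x\circ\frac{e_1+e_2}{\sqrt2}.$$
Then
$$\hat{\bf A}-\tfrac12{\bf 11}^T=\frac{N\cos\omega\delta}{4C_0}(e_1e_1^T-e_2e_2^T)+\frac{N\sin\omega\delta}{4C_0}(e_3e_3^T-e_4e_4^T)+E.\tag{S20}$$
Here $N\sin\omega\delta=(\lambda+o(1))\sqrt N$. The standard norm bound for symmetric matrices with independent, bounded, centered entries gives $\|E\|\le C\sqrt N$ with probability tending to one.

By the Riemann–Lebesgue lemma, $\theta_i$ is asymptotically uniform modulo $2\pi$. The Gram matrix of $e_1,\dots,e_4$ therefore tends to the identity in probability. Making $e_3,e_4$ orthonormal and orthogonal to $e_1,e_2$ changes $E$ by $o(\sqrt N)$ in norm. By the Davis–Kahan theorem, the unit eigenvectors of (S20) for the largest, smallest and second-largest eigenvalues satisfy
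$$v_1=\pm e_1+o(1),\qquad v_N=\pm e_2+o(1),\qquad v_2=\pm e_3+O(1/\lambda).$$

The two vectors $(v_1\pm v_N)/\sqrt2$ approximate $(e_1-e_2)/\sqrt2$ and $(e_1+e_2)/\sqrt2$, up to order and signs. The squared distance between their entrywise absolute values tends to $2-4/\pi>0$. Let $y$ be the one whose absolute values are closer to those of $v_2$. For large $\lambda$, we then have $y=\pm(e_1-e_2)/\sqrt2+o(1)$.

Set $\hat x_i=\operatorname{sign}(y_iv_{2,i})$. Up to a global sign, a node with $|\cos(\theta_i+\pi/4)|\ge b$ is misclassified only if $y_i$ or $v_{2,i}$ is in error by at least $b\sqrt{2/N}$. The fraction of misclassified nodes is therefore $O(b)+O(b^{-2}\lambda^{-2})+o(1)$. Taking $b=\lambda^{-2/3}$ proves Theorem 3(a).

## Thresholding very many layers

Here we prove Theorem 4. Put $t=\log(\tilde L/L)$ and $r=C'\sqrt{(\log N)/L}$, so that $r=o((\log N)/N)$. For large $C'$, Hoeffding's inequality gives
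$$\mathbb P\big(\hat A_{ij}\ne{\bf 1}\{\log p_{ij}>t\}\,\big|\,p_{ij}\big)\le N^{-3}\qquad\text{if }|\log p_{ij}-t|\ge r.\tag{S21}$$

For part (a), let $\ell=\delta+r=o((\log N)/N)$. By (S1) and (S21), $\eta_{ij}\le2N^{-3}$ whenever $|u_i+u_j-t|>\ell$. With probability tending to one, every open pair thus satisfies $|q_i-q_j|\le\ell$, where $q_i=|u_i-t/2|$.

The $q_i$ are independent and have a bounded density, so $|q_1-q_2|\ge N^{-1/2}$ with probability tending to one. In that case, at least $N^{1/3}$ disjoint intervals of length $2\ell$ lie between $q_1$ and $q_2$. Each contains none of $q_3,\dots,q_N$ with probability at least $(1-C\ell)^N=N^{-o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of the intervals is empty with probability tending to one. No open path can cross it. Hence $\mathbb P(1\leftrightarrow2)\to0$, and (S2) proves (a).

For part (b), we compare neighborhoods, in the spirit of the common-neighbor algorithm of [20]. Choose a compact interval $I_0$ such that $g(u)$ and $g(\log\tau-u)$ are bounded below on a neighborhood of it. For large $C$, Chernoff bounds and (S21) show that the following hold with probability tending to one.

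- Every pair with $|\log p_{ij}-t|\ge r$ has $\hat A_{ij}={\bf 1}\{\log p_{ij}>t\}$.
- Every interval of length $2r$ contains at most $\log N$ of the parameters.
- Every interval of length $\delta/3$ within distance $3\delta$ of $I_0\cup(t-I_0)$ contains at least $4\log N$ nodes of each label.

Form an auxiliary graph by joining $i$ and $i'$ if each has at least $3\log N$ neighbors, other than $i$ and $i'$, that the other lacks.

Suppose that $x_i=x_{i'}$ and $u_i\le u_{i'}$. Then $p_{ij}\le p_{i'j}$ for all $j$. A node $j$ adjacent to $i$ but not to $i'$ must satisfy $|\log p_{ij}-t|<r$, and there are at most $2\log N$ such nodes. So the auxiliary graph joins only nodes with opposite labels.

Suppose instead that $x_i\ne x_{i'}$, that $u_i,u_{i'}\in I_0$, and that $|u_i-u_{i'}|\le\delta$. If $x_j=x_i$, then $\log p_{ij}-\log p_{i'j}\ge\delta$. All such $j$ with $u_j$ in a certain interval of length $\delta-2r$ near $t-u_i$ are therefore adjacent to $i$ and not to $i'$. The same holds with the roles reversed, so $i$ and $i'$ are joined.

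Since every subinterval of $I_0$ of length $\delta/3$ contains both labels, the nodes with parameters in $I_0$ lie in one component of the auxiliary graph. Its largest component thus has at least $cN$ nodes, and two-coloring that component recovers their labels exactly, up to a common sign. Assigning the remaining labels by fair coins proves (b). ∎
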